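\documentclass[12pt]{article}
\usepackage{fullpage}
\usepackage{amsthm,amssymb,amsmath}
\usepackage{enumitem}

\newtheorem{definition}{Definition}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\MM}{\mathbb{M}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\ps}[2]{\langle #1,#2\rangle}
\newcommand{\leK}{\preceq_K}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\inte}{int}

\begin{document}

\title{Constant, Periodic and Aperiodic Viable Controls\\ under Conic Preorders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
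A manager who can keep a resource above given thresholds forever may wonder
whether a constant or a periodic policy can do so too, from some initial state.
We study this question for controlled differential equations that are
quasimonotone for a closed convex cone with nonempty interior. We assume a
compact control set, a closed desirable set that is increasing in the state,
and a convexity condition on the velocities. No control is assumed to dominate
the others. The answer depends only on the dimension~$d$ of the dual cone.
Every bounded viable path accumulates at a state that is viable under a
constant control if $d\le2$, and under a constant or periodic control if $d=3$.
For pure state constraints, we bound the period explicitly, with an optimal
exponent. For every cone with $d\ge4$, a smooth system with one additive scalar
control can force all viable controls to follow, asymptotically, any prescribed
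binary subshift, so that periodic controls do not suffice.
We apply the results to a stage-structured fishery.
\end{abstract}

\section{Introduction}

Sustainability requirements, such as a floor on a stock together with a floor
on catches, are constraints that a controlled system must satisfy at all times.
They are compatible with the dynamics exactly when the \emph{viability kernel}
\cite{Aubin} is not empty. In practice, one checks compatibility by looking for
an equilibrium, or a periodic regime, that satisfies them. If this search
fails, one would like to conclude that no policy at all can succeed.

Monotonicity is a natural tool for such a conclusion; see \cite{DGR} for tests
based on steady states in discrete time. De Lara, Gajardo and Vicencio
\cite{DGV} consider dynamics that are quasimonotone for a convex cone~$K$. They
show how to shrink the set of control \emph{values} when some controls dominate
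others for the preorder induced by~$K$. In their four-dimensional model of
\emph{Wolbachia} biocontrol, one constant control suffices. But a control often
improves one quantity at the expense of another, and then no value can be
discarded. We ask what the cone alone can do: \emph{for which cones can the
control paths be reduced to constant or periodic ones, in deciding whether the
viability kernel is empty?}

We give the answer under assumptions \ref{H1}--\ref{H4} below: regular
quasimonotone dynamics with a compact control set, a closed increasing
desirable set, and velocity sets that are convex up to the cone. Let $d$ be the
dimension of the dual cone, which is the number of state variables when $K$
contains no line.
\begin{itemize}
\item If $d\le2$, the limit set of every bounded viable path contains a state
that is viable under a constant control. If $d=3$, it contains a state that is
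viable under a constant or periodic control (Theorem~\ref{th:main}).
\item If $d=3$ and only the state is constrained, the period can be taken at
most of order $\delta^{-2}$, where $\delta$ is the distance from $K$ to the
velocities on the limit set. For every cone with $d=3$, this exponent is
optimal and constant controls do not suffice (Theorem~\ref{th:sharp}).
\item For every cone with $d\ge4$, periodic controls do not suffice. One can
even prescribe a binary subshift that all viable controls must follow
asymptotically (Theorem~\ref{th:subshift}). The examples have threshold
constraints and one additive scalar control, like the \emph{Wolbachia} model.
\end{itemize}
These statements concern nonemptiness of the kernel and limit sets of viable
paths. We do not claim that a periodic control works from every state of the
kernel.

For monotone systems, it is known that a viable arc ending above its starting
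point can be repeated forever. This certificate is used by Sadraddini and Belta
\cite{SB16,SB17} and by Saoud and Arcak \cite{SA} in discrete time, and by Wafo
Wembe and Saoud \cite{WS} in continuous time; it is shown in \cite{SB17} to be
necessary in an approximate sense. Our results identify the cones for which it
is exactly necessary in continuous time. In the plane, periodic regimes are
known to suffice for several optimal control problems \cite{CS,AB10}. Bochi and
Morris \cite{BM} prove a Poincar\'e--Bendixson theorem for families of curves
on the sphere, and apply it to homogeneous switched systems in $\RR^3$. Morris
\cite{Morris} shows that periodic switching does not decide the stability of
linear switched systems in $\RR^4$. Our systems are neither planar nor
homogeneous, and it is the order that removes one dimension.

Without controls, this loss of one dimension is due to Hirsch \cite{Hirsch}:
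compact limit sets are unordered, so they project injectively on a hyperplane.
With controls, limit sets need not be unordered. We therefore cut out of an
almost closed path the arcs along which the state has gone down. A minimal
remainder projects onto a Jordan curve, and Green's formula bounds its
duration. Estimates of integrals along planar Jordan trajectories appear in the
work of Artstein and Bright \cite{AB10,AB13}. For convex velocity sets, the
existence part of Theorem~\ref{th:main} should also be accessible by combining
Hirsch's projection with \cite[Theorem~2.4]{BM}; that theorem gives no bound on
the period, and we do not use it. Our examples adapt Smale's device
\cite{Smale} of placing prescribed dynamics on an unordered hyperplane.

Sect.~\ref{sec:setting} fixes the notation and the assumptions. We prove the
reduction theorem in Sect.~\ref{sec:reduction}, and we establish its limits in
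Sect.~\ref{sec:limits}. Sect.~\ref{sec:fishery} treats a fishery model. Two
auxiliary lemmas are proved in Appendix~\ref{sec:appendix}.

\section{Conic preorders and viable paths}
\label{sec:setting}

We describe the cones in~\S\ref{ss:cones}, and the controlled systems
in~\S\ref{ss:systems}.

\subsection{Conic preorders}
\label{ss:cones}

Throughout, $K\subsetneq\RR^n$ is a closed convex cone with nonempty interior,
and $x\leK x'$ means $x'-x\in K$. Norms are Euclidean. We set
\[
K^\oplus=\{\xi\in\RR^n\mid \ps{\xi}{v}\ge0,\ \forall v\in K\},\qquad
N=K\cap(-K),\qquad E=N^\perp=\operatorname{span}K^\oplus ,
\]
and $d=\dim E$. The cone is \emph{pointed} if $N=\{0\}$, that is, if $d=n$. Let
$\Pi$ be the orthogonal projection on $E$. The cone $\Pi K=K\cap E$ is pointed
and has nonempty interior in~$E$. Hence we can fix a unit vector $\ee\in E$, a
vector $q\in E$ and numbers $\eta,\alpha>0$ such that
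\begin{equation}\label{eq:cone}
\{v\mid \|v-\ee\|\le\eta\}\subset K,\qquad \ps{q}{\ee}=1,\qquad
\ps{q}{v}\ge\alpha\|\Pi v\|,\quad\forall v\in K .
\end{equation}

\subsection{Controlled systems and viable paths}
\label{ss:systems}

We consider the system $\dot x(t)=f(x(t),u(t))$, where control paths
$u(\cdot):[0,+\infty)\to\UU$ are Lebesgue measurable, together with a state set
$\XX\subset\RR^n$ and a desirable set $\DD\subset\XX\times\UU$. We write
$\Psi^{u(\cdot)}(t,x_0)$ for the solution issued from $x_0$. Our assumptions
are the following.
\begin{enumerate}[label=(H\arabic*)]
\item\label{H1} The set $\UU\subset\RR^m$ is compact. The mapping
$f:\RR^n\times\UU\to\RR^n$ is continuous, and locally Lipschitz in $x$
uniformly in $u$. The set $\XX$ is closed and $\XX+N=\XX$. Solutions issued
from $\XX$ exist and remain in $\XX$ for all $t\ge0$.
\item\label{H2} Each $f(\cdot,u)$ is \emph{$K$-quasimonotone}: for all
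$x\in\RR^n$, $v\in K$ and $\xi\in K^\oplus$ with $\ps{\xi}{v}=0$, we have
$\ps{\xi}{f(x+v,u)-f(x,u)}\ge0$.
\item\label{H3} The set $\DD$ is closed. If $(x,u)\in\DD$ and
$x\leK x'\in\XX$, then $(x',u)\in\DD$.
\item\label{H4} For each $x\in\XX$, the set $F(x)-K$ is convex, where
$F(x)=\{f(x,u)\mid (x,u)\in\DD\}$.
\end{enumerate}
Assumption~\ref{H4} holds if the sections $\{u\mid(x,u)\in\DD\}$ are convex and
$f(x,\cdot)$ is affine or, more generally, concave for $\leK$.

\begin{definition}
A control path $u(\cdot)$ is \emph{viable from} $x_0\in\XX$ if
$(\Psi^{u(\cdot)}(t,x_0),u(t))\in\DD$ for all $t\ge0$. The corresponding state
path is then called a \emph{viable path}. The \emph{viability kernel}
$\VV(f,\DD)$ is the set of states from which some control path is viable.
\end{definition}

Here is the known certificate recalled in the introduction.

\begin{lemma}\label{lem:repeat}
Assume \ref{H1}--\ref{H3}.
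\begin{enumerate}[label=(\roman*)]
\item If $(x^*,u^*)\in\DD$ and $f(x^*,u^*)\in K$, then
$x^*\leK\Psi^{u^*}(t,x^*)$ for all $t\ge0$, and the constant control $u^*$ is
viable from $x^*$.
\item Let $u(\cdot)$ be $T$-periodic. If $(\Psi^{u(\cdot)}(t,x^*),u(t))\in\DD$
for $t\in[0,T)$ and $x^*\leK\Psi^{u(\cdot)}(T,x^*)$, then $u(\cdot)$ is viable
from $x^*$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), apply Lemma~\ref{lem:comparison} to the constant function $z=x^*$, and
use \ref{H3}. For (ii), Lemma~\ref{lem:comparison} shows that the flow
preserves $\leK$. Thus $\Psi^{u(\cdot)}(t,x^*)\leK\Psi^{u(\cdot)}(t+T,x^*)$ for
all $t\ge0$, and we conclude by \ref{H3} and induction.
\end{proof}

\section{Reduction theorem for viable control paths}
\label{sec:reduction}

In~\S\ref{ss:shortcuts}, we prove a geometric result on closed curves, in which
no dynamics appears. We deduce the reduction theorem from it
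in~\S\ref{ss:main}.

\subsection{Shortcuts of closed curves}
\label{ss:shortcuts}

Let $S=\RR/\ell\ZZ$ be an oriented circle and $\gamma:S\to\RR^n$ an
$M$-Lipschitz curve. For a nonempty closed set $A\subset S$, we denote its
Lebesgue measure by $|A|$. The components of $S\setminus A$ are oriented open
arcs $(a,b)$, which we call the \emph{gaps} of $A$.

\begin{definition}
A nonempty closed set $A\subset S$ is a \emph{shortcut} of $\gamma$ if
$\gamma(b)\leK\gamma(a)$ for each gap $(a,b)$. We denote by $\gamma_A$ the
closed curve that equals $\gamma$ on $A$ and is affine on the closure of each
gap.
\end{definition}

The curve $\gamma_A$ is $M$-Lipschitz. It satisfies $\dot\gamma_A=\dot\gamma$
a.e.\ on $A$, and $\dot\gamma_A\in-K$ on the gaps.

\begin{proposition}\label{pr:shortcut}
Suppose that $K$ is pointed and that $n\le3$. Let $\gamma:S\to\RR^n$ be
$M$-Lipschitz with values in a ball of radius $R$, and let
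$p:\RR^n\to K^\oplus$ be $\Lambda$-Lipschitz, with $M,\Lambda>0$. Suppose that
\begin{equation}\label{eq:descent}
\ps{p(\gamma(t))}{\dot\gamma(t)}\le-1\quad\text{for a.e. } t\in S .
\end{equation}
Then $n=3$ and, with $C=M(1+\|q\|/\alpha)$, there is a shortcut $A$ such that
\[
\frac1{\Lambda CM}\le|A|\le\frac{3\pi\Lambda R^2}{\eta^2},\qquad
\operatorname{length}(\gamma_A)\le C|A| .
\]
\end{proposition}

\begin{proof}
\noindent$\bullet$ First, we prove two estimates valid for every shortcut $A$.
By~\eqref{eq:cone},
\[
0=\int_S\ps{q}{\dot\gamma_A}\le\|q\|M|A|-\alpha\int_{S\setminus A}\|\dot\gamma_A\| ,
\]
and therefore
\begin{equation}\label{eq:length}
\operatorname{length}(\gamma_A)\le C|A| .
\end{equation}
Fix $a\in A$. By~\eqref{eq:length}, we have
$\|p(\gamma(t))-p(\gamma(a))\|\le\Lambda C|A|$ for $t\in A$. Since
$p(\gamma(a))\in K^\oplus$, inequality~\eqref{eq:descent} gives
\[
0=\int_S\ps{p(\gamma(a))}{\dot\gamma_A}\le\int_A\ps{p(\gamma(a))}{\dot\gamma}
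\le-|A|+\Lambda CM|A|^2 .
\]
So, either $|A|=0$ or $|A|\ge\tau_0$, where $\tau_0=1/(\Lambda CM)$.
\medskip

\noindent$\bullet$ Second, we show that some shortcut is minimal for inclusion
among those of positive measure. The circle $S$ is a shortcut of positive
measure. Let $A$ be the intersection of a chain of such shortcuts. By
compactness, every open set containing $A$ contains a member of the chain, so
that $|A|\ge\tau_0$. Let $(a,b)$ be a gap of $A$, and let
$[a',b']\subset(a,b)$. Some member of the chain is disjoint from $[a',b']$. As
it contains $a$ and $b$, it has a gap $(a'',b'')$ with $a''\in[a,a')$ and
$b''\in(b',b]$, and $\gamma(b'')\leK\gamma(a'')$. Letting $a'\to a$ and
$b'\to b$, we get $\gamma(b)\leK\gamma(a)$. Thus $A$ is a shortcut, and Zorn's
lemma applies.

From now on, $A$ is such a minimal shortcut. It has no isolated point: deleting
one would merge two gaps and, by transitivity, leave a shortcut of the same
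measure. Hence the closures of the gaps are pairwise disjoint. We write
$s\sim t$ if $s=t$ or if $s$ and $t$ lie in the closure of the same gap. This
is an equivalence relation.
\medskip

\noindent$\bullet$ Third, we prove that, for all $s,t\in S$,
\begin{equation}\label{eq:unordered}
\gamma_A(t)\leK\gamma_A(s)\implies s\sim t .
\end{equation}
If $t$ lies in a gap, we replace it by the end of that gap. If $s$ lies in a
gap, we replace it by the beginning of that gap. This preserves the inequality
and the equivalence classes, so we may assume that $s,t\in A$ and $s\ne t$.
Then $A'=A\setminus(s,t)$ is a shortcut. If $|A'|>0$, minimality gives $A'=A$,
so $(s,t)$ is a gap. If $|A'|=0$, then~\eqref{eq:length}, applied to $A'$,
gives $\gamma(s)=\gamma(t)$. In that case, $A\setminus(t,s)$ is a shortcut of
measure $|A|$, so $(t,s)$ is a gap. This proves~\eqref{eq:unordered}.

It follows that no two points of $\Gamma=\gamma_A(S)$ differ by an element of
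$\inte K$. Otherwise, by~\eqref{eq:unordered}, some gap $(a,b)$ would satisfy
$\gamma(a)-\gamma(b)\in\inte K$. As $b$ is not isolated in $A$, we would have
$\gamma(t)\leK\gamma(a)$ for some $t\in A\setminus\{a,b\}$, which
contradicts~\eqref{eq:unordered}.
\medskip

\noindent$\bullet$ Fourth, we project and integrate. Since $p$ takes its values
in $K^\oplus$, inequality~\eqref{eq:descent} gives
\begin{equation}\label{eq:circulation}
\int_S\ps{p(\gamma_A)}{\dot\gamma_A}\le-|A|<0 .
\end{equation}
In particular, $\gamma_A$ is not constant. By~\eqref{eq:unordered}, it takes
the same value at two distinct times only if they lie in a closed gap on which
it is constant. Hence its arclength parametrization is a simple closed curve.

Let $Q$ be the orthogonal projection on $\ee^\perp$. For $v\ne0$, the distance
from $\ee$ to the line $\RR v$ is $\|Qv\|/\|v\|$. If it is less than $\eta$,
then $v$ or $-v$ belongs to $\inte K$, by~\eqref{eq:cone}. The third step
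therefore yields
\[
\|Qz-Qz'\|\ge\eta\|z-z'\|,\quad\forall z,z'\in\Gamma .
\]
So $Q\Gamma$ is a rectifiable Jordan curve in $\ee^\perp$, which forces $n=3$.
It encloses an area at most $\pi R^2$. For $i=1,2,3$, the functions
$Qz\mapsto p_i(z)$ and $Qz\mapsto z_i$ on $Q\Gamma$ are Lipschitz, with
constants $\Lambda/\eta$ and $1/\eta$. They extend to the plane with the same
constants. By Lemma~\ref{lem:green}, the integral in~\eqref{eq:circulation} has
absolute value at most $3\pi\Lambda R^2/\eta^2$, which gives the upper bound
on~$|A|$.
\end{proof}

\subsection{Reduction to constant and periodic controls}
\label{ss:main}

The \emph{limit set} of a path $x(\cdot)$ is the set of its cluster points as
$t\to+\infty$.

\begin{theorem}\label{th:main}
Assume \ref{H1}--\ref{H4} and $d\le3$. Let $\Omega$ be the limit set of a
bounded viable path. Then at least one of the following statements holds.
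\begin{enumerate}[label=(\alph*)]
\item\label{it:a} There is $(x^*,u^*)\in\DD$ with $x^*\in\Omega$ and
$f(x^*,u^*)\in K$. The constant control $u^*$ is then viable from $x^*$.
\item\label{it:b} We have $d=3$, and there are $x^*\in\Omega$, $T>0$ and a
$T$-periodic control path $u^*(\cdot)$, viable from $x^*$, such that
$x^*\leK\Psi^{u^*(\cdot)}(T,x^*)$.
\end{enumerate}
Suppose in addition that \ref{it:a} fails and that
$\Omega\times\UU\subset\DD$, as is the case when only the state is constrained.
Let $\Omega$ lie in a ball of radius $R$ on which all the $f(\cdot,u)$ are
$L$-Lipschitz, with $L>0$. Then \ref{it:b} holds with
\begin{equation}\label{eq:bound}
T\le2\cdot10^4\,\frac{LR^2}{\eta^2\delta^2},\qquad\text{where}\quad
\delta=\min_{(x,u)\in\Omega\times\UU}\dist(f(x,u),K)>0 .
\end{equation}
\end{theorem}

\begin{proof}
\noindent$\bullet$ First, we reduce to a pointed cone. If $v\in N$, then $v$
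and $-v$ lie in $K$ and are orthogonal to $K^\oplus$. So \ref{H2} gives
$\Pi f(x+v,u)=\Pi f(x,u)$, and $\Pi x(\cdot)$ solves $\dot z=\Pi f(z,u)$
whenever $x(\cdot)$ solves the original system. By \ref{H1} and \ref{H3}, we
have $(x,u)\in\DD$ if and only if $(\Pi x,u)\in\DD$. The system on $E$, with
cone $K\cap E$, state set $\XX\cap E$ and desirable set
$\DD\cap(E\times\UU)$, satisfies \ref{H1}--\ref{H4}. The projected path has
limit set $\Pi\Omega$, the same $L,R,\eta,\delta$ apply, and both conclusions
lift to $\RR^n$.

We may thus assume that $K$ is pointed and $n=d$. We also assume that
\ref{it:a} fails, which by Lemma~\ref{lem:repeat} means that
$F(x)\cap K=\emptyset$ on $\Omega$. Let $x(\cdot)$ be the viable path and
$u(\cdot)$ its control path. The set $G=\{(x,u)\in\DD\mid x\in\Omega\}$ is
compact, it projects onto $\Omega$, and $\dist((x(t),u(t)),G)\to0$.
\medskip

\noindent$\bullet$ Second, we construct a Lipschitz mapping
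$p:\RR^n\to K^\oplus$ such that
\begin{equation}\label{eq:p}
\ps{p(x)}{f(x,u)}\le-2,\quad\forall(x,u)\in G .
\end{equation}
For $x\in\Omega$, the set $F(x)-K$ is nonempty, closed and convex, and it does
not contain $0$. Write its point of least norm as $-\delta_x\xi_x$, with
$\delta_x>0$ and $\|\xi_x\|=1$. Then $\ps{\xi_x}{v}\le-\delta_x$ on $F(x)-K$,
which implies $\xi_x\in K^\oplus$. As $G$ is compact, we have
$\ps{\xi_x}{f(x',u)}<0$ for all $(x',u)\in G$ with $x'$ close enough to $x$. A
finite sum of such vectors $\xi_x$, multiplied by nonnegative Lipschitz cut-off
functions and by a large constant, satisfies~\eqref{eq:p}. Let $\Lambda>0$ be a
Lipschitz constant of $p$.

When $\Omega\times\UU\subset\DD$, we make this explicit. Let $r=\delta/(4L)$,
and let $\{x_i\}$ be a maximal subset of $\Omega$ with mutual distances at
least $r$. Put
\[
p(x)=\frac4\delta\sum_i\max\Big\{0,\,2-\frac{\|x-x_i\|}r\Big\}\,\xi_{x_i} .
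\]
Let $x\in\Omega$. Each index with a nonzero weight satisfies
$\ps{\xi_{x_i}}{f(x,u)}\le-\delta+2Lr=-\delta/2$, and some weight is at least
$1$. Hence~\eqref{eq:p} holds. By comparison of volumes, a closed ball of
radius $2r$ contains at most $5^3$ points $x_i$. So we can take
\begin{equation}\label{eq:Lambda}
\Lambda=\frac{4\cdot125}{\delta r}=\frac{2000L}{\delta^2} .
\end{equation}

\noindent$\bullet$ Third, we close the path and take shortcuts. Choose
$s_k\to+\infty$ and $\ell_k\ge1$ such that $x(s_k+\ell_k)-x(s_k)\to0$. For
$t\in[0,\ell_k)$, set
\[
\gamma_k(t)=x(s_k+t)-\frac t{\ell_k}\big(x(s_k+\ell_k)-x(s_k)\big),\qquad
u_k(t)=u(s_k+t),
\]
and extend both functions $\ell_k$-periodically. The curves $\gamma_k$ have a
common Lipschitz constant $M$, and there are $\varepsilon_k\to0$ such that
\begin{equation}\label{eq:approx}
\dist\big((\gamma_k,u_k),G\big)\le\varepsilon_k\ \text{ everywhere},\qquad
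\|\dot\gamma_k-f(\gamma_k,u_k)\|\le\varepsilon_k\ \text{ a.e.}
\end{equation}
By~\eqref{eq:p}, they satisfy~\eqref{eq:descent} for large $k$.
Proposition~\ref{pr:shortcut} shows that $n=3$ and provides shortcuts $A_k$.
Along a subsequence, $T_k=|A_k|$ converges to a number $T$ such that
\begin{equation}\label{eq:T}
0<T\le3\pi\Lambda R^2/\eta^2 ,
\end{equation}
where $R$ is the radius of a ball containing $\Omega$.
\medskip

\noindent$\bullet$ Fourth, we remove the gaps and pass to the limit. View $A_k$
as a periodic subset of $\RR$, and pick $a_k\in A_k$. For $\theta\in[0,1)$, let
$\rho_k(\theta)$ be the least $t\ge a_k$ such that
$|A_k\cap[a_k,t]|=\theta T_k$, and let $\rho_k(1)=a_k+\ell_k$. The function
$\rho_k$ is increasing and takes its values in $A_k$. It carries $T_k\,d\theta$
to the Lebesgue measure on $A_k\cap[a_k,a_k+\ell_k]$. Set
$z_k=\gamma_k\circ\rho_k$ and $v_k=\dot\gamma_k\circ\rho_k$, the latter being
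defined a.e. Since the derivative of $(\gamma_k)_{A_k}$ lies in $-K$ on the
gaps,
\begin{equation}\label{eq:sub}
z_k(0)=z_k(1),\qquad
z_k(\theta')-z_k(\theta)\leK T_k\int_\theta^{\theta'}v_k,
\quad 0\le\theta\le\theta'\le1 .
\end{equation}
The total variation of $z_k$ is at most $CT_k$, and $\|v_k\|\le M$. By Helly's
selection theorem, along a subsequence, $z_k$ converges everywhere to a
function $z:[0,1]\to\Omega$, and $v_k$ converges weakly in $L^2$ to a function
$v$. Then~\eqref{eq:sub} holds for $(z,v,T)$.

By~\eqref{eq:approx}, for a.e.\ $\theta$, all the cluster points of
$v_k(\theta)$ belong to $F(z(\theta))$. By Mazur's lemma, convex combinations
of the tails of $(v_k)$ converge a.e.\ to $v$. As $F(z(\theta))-K$ is closed
and convex, it contains $v(\theta)$ for a.e.\ $\theta$, and for every $\theta$
after a change of $v$ on a null set. For $t\in[0,T)$, let $u^*(t)$ be the
lexicographically least element of the nonempty compact set
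\[
\big\{u\in\UU\ \big|\ (z(t/T),u)\in\DD,\ v(t/T)\leK f(z(t/T),u)\big\} .
\]
These conditions are closed in $(z,v,u)$, so $u^*(\cdot)$ is measurable. We
extend it $T$-periodically, and we set $x^*=z(0)\in\Omega$.

By~\eqref{eq:sub}, Lemma~\ref{lem:comparison} applies to $t\mapsto z(t/T)$. It
gives $z(t/T)\leK\Psi^{u^*(\cdot)}(t,x^*)$ on $[0,T]$. By \ref{H3}, the
constraint is therefore satisfied on $[0,T)$. Moreover,
$x^*=z(1)\leK\Psi^{u^*(\cdot)}(T,x^*)$. Lemma~\ref{lem:repeat}
yields~\ref{it:b}. Finally, \eqref{eq:bound} follows from~\eqref{eq:Lambda}
and~\eqref{eq:T}, since $6000\pi<2\cdot10^4$.
\end{proof}

\begin{corollary}\label{cor:regimes}
Assume \ref{H1}--\ref{H4}. Suppose that $K$ is pointed and that every viable
path is bounded.
\begin{enumerate}[label=(\roman*)]
\item If $n\le2$, then $\VV(f,\DD)\ne\emptyset$ if and only if $f$ vanishes at
some point of $\DD$.
\item If $n=3$, then $\VV(f,\DD)\ne\emptyset$ if and only if there is a viable
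path that is periodic (possibly constant), together with its control path.
\end{enumerate}
\end{corollary}

\begin{proof}
The conditions are clearly sufficient. Conversely, apply
Theorem~\ref{th:main}. In case~\ref{it:a}, the path $\Psi^{u^*}(\cdot,x^*)$ is
increasing for $\leK$ and bounded. By~\eqref{eq:cone}, it converges, and its
limit $\bar x$ satisfies $f(\bar x,u^*)=0$ and $(\bar x,u^*)\in\DD$. In
case~\ref{it:b}, the sequence $\Psi^{u^*(\cdot)}(jT,x^*)$ increases to a fixed
point $\bar x\in\XX$ of $\Psi^{u^*(\cdot)}(T,\cdot)$. As $x^*\leK\bar x$, the
control path $u^*(\cdot)$ is viable from $\bar x$.
\end{proof}

\section{Limits of the reduction}
\label{sec:limits}

We introduce a family of quasimonotone dynamics in~\S\ref{ss:family}. We use it
to produce long periods in~\S\ref{ss:long}, and aperiodic controls
in~\S\ref{ss:aperiodic}. In this section, $\XX=\RR^n$. The proofs are written
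for a pointed cone. For a general cone, one carries out the construction in $E$
and adds the equation $\dot\nu=-\nu$ for the component $\nu=x-\Pi x$; this
affects neither quasimonotonicity nor viability.

\subsection{A family of quasimonotone dynamics}
\label{ss:family}

\begin{lemma}\label{lem:family}
Let $K$ be pointed, and let $g:\RR^n\to\RR^n$ be $\alpha\eta$-Lipschitz. Then
the mapping $x\mapsto-(x-\ps{q}{x}\ee)+g(x)$ is $K$-quasimonotone.
\end{lemma}

\begin{proof}
Let $v\in K$, and let $\xi\in K^\oplus$ be a unit vector with $\ps{\xi}{v}=0$.
As $\ee-\eta\xi\in K$, we have $\ps{\xi}{\ee}\ge\eta$. The linear part thus
contributes $\ps{q}{v}\ps{\xi}{\ee}\ge\alpha\eta\|v\|$ to the scalar product in
\ref{H2}, and $g$ contributes at least $-\alpha\eta\|v\|$.
\end{proof}

Write $x=y+h\ee$, with $y\in q^\perp$ and $h=\ps{q}{x}$. The lemma applies to
\begin{equation}\label{eq:family}
\dot y=-y+u,\qquad\dot h=-\kappa\,\psi(y,u),\qquad u\in\UU\subset q^\perp,
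\end{equation}
whenever $\psi$ is $4$-Lipschitz in $y$, for a fixed $\kappa\in(0,1]$ that
depends only on $K$.

This already shows that \ref{H4} cannot be dropped. Take $n=2$, identify
$q^\perp$ with $\RR$, and let $\UU=\{-1,1\}$, $\psi=|y|$ and
$\DD=K\times\UU$. Switching faster and faster makes $|y|$ integrable, so there
is a bounded viable path. Under a periodic control, $y$ approaches a nonzero
periodic function, so $h\to-\infty$ and the state leaves $K$.

\subsection{Long periods when $d=3$}
\label{ss:long}

\begin{theorem}\label{th:sharp}
Let $d=3$. There are $c,L,R>0$, depending only on $K$, such that for every
integer $k\ge2$ some system satisfying \ref{H1}--\ref{H4}, with
$\DD=K\times\UU$, has the following properties.
\begin{enumerate}[label=(\roman*)]
\item The dynamics is $L$-Lipschitz in the state. There is a bounded viable
path whose limit set lies in a ball of radius $R$ and satisfies
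$\delta\ge c/k$, with $\delta$ as in~\eqref{eq:bound}.
\item If a $T$-periodic control path is viable from some state, then
$T\ge k^2$.
\end{enumerate}
In particular, no constant control is viable, and the exponent of $\delta$
in~\eqref{eq:bound} is optimal.
\end{theorem}

\begin{proof}
\noindent$\bullet$ First, we build the system. Identify $q^\perp$ isometrically
with $\RR^2$, and consider the segments $I_j=[0,1]\times\{j/k\}$, for
$1\le j\le2k$. Join $I_j$ to $I_{j+1}$ by a half-circle, on the right for odd
$j$ and on the left for even $j$. Join $I_{2k}$ to $I_1$ by a large half-circle
on the left. We obtain a $C^1$ Jordan curve $\Gamma$ of length at least $2k$,
contained in $\{\|y\|\le3\}$, and we orient it.

Its unit tangent is $2k$-Lipschitz for the distance of the plane. Indeed, all
radii are at least $1/(2k)$; the point of a segment closest to any point of an
adjacent half-circle is their junction; and nonadjacent pieces are at distance
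at least $1/k$. By Kirszbraun's theorem, the unit tangent divided by $k$
extends to a $2$-Lipschitz field $W:\RR^2\to\RR^2$. We take the
system~\eqref{eq:family} with
\[
\UU=\{\|u\|\le4\},\qquad\psi(y,u)=\|u-y-W(y)\|+\dist(y,\Gamma) .
\]
The function $\psi$ is $4$-Lipschitz in $y$ and convex in $u$. Hence
\ref{H1}--\ref{H4} hold, with a Lipschitz constant independent of $k$.
\medskip

\noindent$\bullet$ Second, we prove (i). Let $y$ run along $\Gamma$ with
$\dot y=W(y)$, that is, with $u=y+W(y)$. Then $h$ is constant, and the path is
viable if $h$ is large. Its limit set is $\Gamma+h\ee$. On this set, the
velocities are $w-\kappa\|w-W(y)\|\ee$, with $w=u-y$. The closed cone
$q^\perp-\RR_+\ee$ meets $K$ only at $0$. So there is $c'>0$ such that
$\dist(w-a\ee,K)\ge c'(\|w\|+a)$ for all $w\in q^\perp$ and $a\ge0$. It follows
that $\delta\ge c'\kappa\|W(y)\|=c'\kappa/k$.
\medskip

\noindent$\bullet$ Third, we prove (ii). Under a $T$-periodic control path, $y$
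converges exponentially to a $T$-periodic solution $\bar y$. Viability implies
$h\ge0$, so $\psi(y,u)$ is integrable on $[0,+\infty)$, and so is
$\psi(\bar y,u)$. The latter function is periodic and nonnegative, hence it
vanishes a.e. Thus $\bar y$ runs along $\Gamma$ with $\dot{\bar y}=W(\bar y)$,
and $T\ge k\operatorname{length}(\Gamma)\ge k^2$.
\end{proof}

\subsection{Aperiodic controls when $d\ge4$}
\label{ss:aperiodic}

A \emph{subshift} is a nonempty closed subset $\Sigma\subset\{-1,1\}^\ZZ$ that
is invariant under the shift and its inverse. Some subshifts, for instance the
Sturmian ones, contain no periodic sequence. With $\sigma\in\{-1,1\}^\ZZ$, we
associate the control
\[
u_\sigma(k\pi+\tau)=\sigma_k(\sin\tau+\cos\tau),\qquad k\in\ZZ,\ \tau\in[0,\pi) .
\]
When we translate a control path, we first extend it by $0$ to negative times.

\begin{theorem}\label{th:subshift}
Let $d\ge4$, and let $\Sigma$ be a subshift. There are a vector $b$ and a
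$C^\infty$, globally Lipschitz, $K$-quasimonotone vector field $f_0$ such that,
for every $x^\flat\in\RR^n$, the system
\[
f(x,u)=f_0(x)+ub,\qquad\UU=[-2,2],\qquad\DD=(x^\flat+K)\times\UU
\]
satisfies \ref{H1}--\ref{H4} and has the following properties.
\begin{enumerate}[label=(\roman*)]
\item For all $\sigma\in\Sigma$ and $x_0\in\RR^n$, the control $u_\sigma$ is
viable from $x_0+\lambda\ee$ for all large $\lambda$, and the state path is
bounded.
\item Let $u(\cdot)$ be viable from some state. Then every weak-$*$ limit in
$L^\infty(\RR)$ of translates $u(t_j+\cdot)$, with $t_j\to+\infty$, is a
translate of some $u_\sigma$ with $\sigma\in\Sigma$.
\end{enumerate}
If $\Sigma$ contains no periodic sequence, then $\VV(f,\DD)\neq\emptyset$, but
no eventually periodic control path is viable from any state.
\end{theorem}

The theorem covers the cone $\RR_-^2\times\RR_+^2$ of the \emph{Wolbachia}
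model in \cite{DGV}. There, $b$ belongs to $K$, and this is why the largest
control suffices. Here, $b$ lies neither in $K$ nor in $-K$.

\begin{proof}
\noindent$\bullet$ First, we encode $\Sigma$ in a compact subset of $\RR^3$.
Let $\chi$ be a smooth Lipschitz function with $\chi(s)=s^2$ on $[-1,1]$, and
consider
\begin{equation}\label{eq:coder}
\dot y_1=-y_1+u,\qquad\dot y_2=-y_2+\chi(y_1),\qquad\dot y_3=-y_3+y_1 .
\end{equation}
Two solutions with the same control approach each other exponentially. For
$u=u_\sigma$, there is exactly one solution $y^\sigma$ bounded on $\RR$. At
time $t=k\pi+\tau$, with $\tau\in[0,\pi]$, it is
\begin{equation}\label{eq:ysigma}
y^\sigma(t)=\big(\sigma_k\sin\tau,\ Y(t),\ e^{-\tau}a_k(\sigma)+\sigma_k\beta(\tau)\big),
\end{equation}
where
\begin{gather*}
Y(t)=\frac12-\frac{\cos2t+2\sin2t}{10},\qquad
\beta(\tau)=\frac{\sin\tau-\cos\tau+e^{-\tau}}2,\\
a_k(\sigma)=\frac{1+e^{-\pi}}2\sum_{j\ge1}e^{-(j-1)\pi}\sigma_{k-j} .
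\end{gather*}
Since $e^{-\pi}<1/2$, the number $a_k(\sigma)$ determines $(\sigma_j)_{j<k}$.
It belongs to a Cantor set $\mathcal C$ that does not depend on $k$ or
$\sigma$, and
\begin{equation}\label{eq:a}
2|a|\le\frac{1+e^{-\pi}}{1-e^{-\pi}}<1.1,\quad\forall a\in\mathcal C .
\end{equation}
The set $\MM=\{y^\sigma(t)\mid\sigma\in\Sigma,\ t\in\RR\}$ is compact, being a
continuous image of $\Sigma\times[0,\pi]$. A point of $\MM$ determines the time
modulo $\pi$, because the mapping $\zeta(y)=(1-2y_1^2,\ 2+y_1^2-5y_2)$
satisfies
\begin{equation}\label{eq:clock}
\zeta(y^\sigma(t))=(\cos2t,\sin2t) .
\end{equation}

\noindent$\bullet$ Second, we show that a solution $y:\RR\to\MM$
of~\eqref{eq:coder}, for any bounded measurable control $u$, is a translate of
some $y^\sigma$ with $\sigma\in\Sigma$. By~\eqref{eq:clock}, there is a
Lipschitz function $\vartheta:\RR\to\RR$ such that
$\zeta(y)=(\cos2\vartheta,\sin2\vartheta)$. Then $y_1^2=\sin^2\vartheta$ and
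$y_2=Y(\vartheta)$. As $Y'=-Y+\sin^2$, the second equation of~\eqref{eq:coder}
reads
\[
Y'(\vartheta)\,(\dot\vartheta-1)=0\quad\text{a.e.}
\]
The zeros of $Y'$ form the discrete set $\{\tau\mid\tan2\tau=2\}$. So
$\dot\vartheta=0$ a.e.\ where $Y'(\vartheta)=0$, and $\dot\vartheta=1$ a.e.\
elsewhere. Hence $\vartheta$ is nondecreasing, and either $\dot\vartheta=1$
a.e., or $\vartheta$ equals a zero of $Y'$ on a nondegenerate interval.

Suppose that the latter occurs, and let $\tau\in(0,\pi)$ be this zero modulo
$\pi$. On the interval, \eqref{eq:ysigma} gives $y_1=s\sin\tau$ and
$y_3=e^{-\tau}a+s\beta(\tau)$, with $s\in\{-1,1\}$ and $a\in\mathcal C$. Both
$s$ and $a$ are continuous in time, hence constant. So $\dot y_3=0$, that is,
$y_3=y_1$, which reads
\[
e^\tau(\sin\tau+\cos\tau)=1+2sa .
\]
The two possible values of $\tau$ are $\frac12\arctan2$ and
$\frac12\arctan2+\frac\pi2$. The left-hand side then equals $2.39\ldots$ and
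$2.71\ldots$ respectively, whereas the right-hand side is less than $2.1$
by~\eqref{eq:a}. This is a contradiction.

After a translation of time, we therefore have $\vartheta(t)=t$. By continuity,
$y_1(k\pi+\tau)=\sigma_k\sin\tau$ for some $\sigma\in\{-1,1\}^\ZZ$. Thus
$u=u_\sigma$ a.e., and $y=y^\sigma$. For each $k$, we have $y(k\pi)\in\MM$.
By~\eqref{eq:clock} and shift invariance, $a_k(\sigma)=a_k(\sigma')$ for some
$\sigma'\in\Sigma$, so that $\sigma_j=\sigma'_j$ for all $j<k$. Letting
$k\to+\infty$, we get $\sigma\in\Sigma$, as $\Sigma$ is closed.
\medskip

\noindent$\bullet$ Third, we define the dynamics. Let $\psi:\RR^3\to\RR_+$ be a
$C^\infty$ function whose zero set is $\MM$ and which is constant outside a
ball. To~\eqref{eq:coder}, we add the equations
\[
\dot y_i=-y_i\quad(4\le i\le n-1),\qquad\dot h=-\psi(y_1,y_2,y_3) .
\]
Let $b_1,\dots,b_{n-1}$ be a basis of $q^\perp$. For $\varepsilon\in(0,1)$, set
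$x=y_1b_1+\varepsilon\sum_{i\ge2}y_ib_i+\varepsilon^2h\ee$. The system becomes
\[
\dot x=-(x-\ps{q}{x}\ee)+g(x)+ub_1,\qquad
g(x)=\varepsilon\chi(y_1)b_2+\varepsilon y_1b_3-\varepsilon^2\psi(y_1,y_2,y_3)\ee .
\]
As linear functions of $x$, the coordinate $y_1$ has norm $O(1)$, and $y_2,y_3$
have norm $O(1/\varepsilon)$. Hence $\Lip(g)=O(\varepsilon)$, and
Lemma~\ref{lem:family} gives \ref{H2} for small $\varepsilon$. This defines
$f_0$ and $b=b_1$. The other three assumptions are immediate.
\medskip

\noindent$\bullet$ Fourth, we check the properties, writing $y=(y_1,y_2,y_3)$.
Under $u_\sigma$, with $\sigma\in\Sigma$, the difference $y-y^\sigma$ decays
exponentially. So $\psi(y)$ is integrable, and the state path is bounded. The
dynamics is invariant under translations along $\ee\in\inte K$, and (i)
follows.

Let $u(\cdot)$ be viable from some state. Then
$\varepsilon^2h=\ps{q}{x}\ge\ps{q}{x^\flat}$, so $t\mapsto\psi(y(t))$ is
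integrable. It is also Lipschitz, hence it tends to $0$. Suppose that
$u(t_j+\cdot)$ converges weakly-$*$ to $\bar u$. Along a subsequence,
$y(t_j+\cdot)$ converges locally uniformly to a solution $\RR\to\MM$
of~\eqref{eq:coder} with control $\bar u$. The second step gives (ii).

Finally, suppose that this $u(\cdot)$ is eventually $T$-periodic. Taking
$t_j=jT$, we find $\sigma\in\Sigma$ such that $u_\sigma$ is $T$-periodic. By
uniqueness, so is $y^\sigma$. Then $T\in\pi\ZZ$ by~\eqref{eq:clock}, and
$\sigma$ is periodic.
\end{proof}

\section{Application to a stage-structured fishery}
\label{sec:fishery}

We consider a stock divided into $n$ stages, with abundances
$x\in\XX=\RR_+^n$. It is fished by $m$ fleets, whose efforts $u$ range over a
compact convex set $\UU\subset\RR_+^m$. The dynamics is
\begin{align*}
\dot x_1&=r(x_n)-(\mu_1+\ps{c_1}{u})x_1,\\
\dot x_i&=\nu_{i-1}x_{i-1}-(\mu_i+\ps{c_i}{u})x_i,\qquad i=2,\dots,n .
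\end{align*}
Here, $\mu_i>0$ is the natural exit rate from stage $i$, $\nu_i>0$ is a
maturation rate, and $c_i\in\RR_+^m$ lists the catchabilities. The recruitment
function $r:\RR_+\to\RR_+$ is bounded, Lipschitz and nondecreasing. It need not
be concave, so depensation is allowed. Given weights $w_i\ge0$, we impose
floors on the abundances and on the instantaneous yield:
\[
\DD=\Big\{(x,u)\in\RR_+^n\times\UU\ \Big|\ x_i\ge x_i^\flat\ \text{ for all } i,\quad
\sum_iw_i\ps{c_i}{u}x_i\ge y^\flat\Big\} .
\]
Lowering the efforts improves the dynamics, but it may violate the floor on the
yield. So one cannot in general replace all controls by a single best one.

\begin{proposition}
With two stages, the thresholds $(x^\flat,y^\flat)$ can be sustained from some
initial state if and only if they are satisfied at an equilibrium with constant
efforts. With three stages, they can be sustained if and only if they are
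satisfied along a periodic (possibly constant) regime.
\end{proposition}

\begin{proof}
We take $K=\RR_+^n$, and we extend $r$ by $r(0)$ on $\RR_-$. Each $f_i$ is
nondecreasing in $x_j$ for $j\ne i$, which gives \ref{H2}. The orthant is
forward invariant. On it, $\dot x_1\le\sup r-\mu_1x_1$ and
$\dot x_i\le\nu_{i-1}x_{i-1}-\mu_ix_i$, so all state paths are bounded and
\ref{H1} holds. The yield is nondecreasing in $x$, which gives \ref{H3}. The
yield and the dynamics are affine in $u$, which gives \ref{H4}. We conclude by
Corollary~\ref{cor:regimes}.
\end{proof}

\appendix

\section{Two auxiliary lemmas}
\label{sec:appendix}

The first lemma is a variant of the classical comparison principle for
quasimonotone systems (see \cite{Smith} and the appendix of \cite{DGV}). We
include a proof because our subsolution may jump downwards.

\begin{lemma}\label{lem:comparison}
Assume \ref{H1} and \ref{H2}. Let $x(\cdot)$ solve $\dot x=f(x,u(t))$ on
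$[0,T]$. Let $z:[0,T]\to\RR^n$ be bounded and measurable, with $z(0)\leK x(0)$
and
\[
z(t)-z(s)\leK\int_s^tf(z(r),u(r))\,dr,\qquad0\le s\le t\le T .
\]
Then $z(t)\leK x(t)$ for all $t\in[0,T]$.
\end{lemma}

\begin{proof}
Let $P$ be the metric projection on $K$, and let
$\Phi=\frac12\dist(\cdot,K)^2$. The function $\Phi$ is nonincreasing for
$\leK$, and its gradient $w\mapsto w-P(w)$ is $1$-Lipschitz. Set
\[
w=x-z,\qquad g=f(x,u)-f(z,u),\qquad\xi=P(w)-w,\qquad\varphi=\Phi(w) .
\]
We have $\xi\in K^\oplus$ and $\ps{\xi}{P(w)}=0$. For $s\le t$, the relation
$w(s)+\int_s^tg\leK w(t)$ gives
\[
\varphi(t)\le\varphi(s)-\Big\langle\xi(s),\int_s^tg\Big\rangle
+\frac12\Big\|\int_s^tg\Big\|^2 .
\]
As $\xi$ and $g$ are bounded, $\varphi$ is the sum of a linear function and a
nonincreasing one. So it is differentiable a.e.\ and, as $\varphi(0)=0$, it
satisfies $\varphi(t)\le\int_0^t\dot\varphi$. By the displayed inequality,
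\ref{H2} and the identity $z+P(w)=x+\xi$, we have a.e.
\[
\dot\varphi\le\ps{\xi}{f(z,u)-f(x,u)}\le\ps{\xi}{f(x+\xi,u)-f(x,u)}
\le L'\|\xi\|^2=2L'\varphi ,
\]
where $L'$ is a Lipschitz constant of $f$ on a large ball. Gronwall's lemma
gives $\varphi=0$.
\end{proof}

\begin{lemma}\label{lem:green}
Let $c:S\to\RR^2$ be a Lipschitz closed curve whose arclength parametrization
is a Jordan curve, and let $O$ be the bounded domain that it encloses. For all
Lipschitz functions $\varphi,\psi:\RR^2\to\RR$,
\[
\Big|\int_S(\varphi\circ c)\,(\psi\circ c)'\Big|
\le\Lip(\varphi)\Lip(\psi)\operatorname{area}(O) .
\]
\end{lemma}

\begin{proof}
For smooth $\varphi$ and $\psi$, Green's formula for rectifiable Jordan curves
\cite[Chap.~10]{Apostol} shows that the integral equals
$\pm\int_O\det(\nabla\varphi,\nabla\psi)$, and the bound follows. In general,
let $\varphi_j$ and $\psi_j$ be mollifications. They converge uniformly, and
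their Lipschitz constants are no larger. Hence $(\psi_j\circ c)'$ converges
weakly-$*$ to $(\psi\circ c)'$, and the bound passes to the limit.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Apostol} T.~M. Apostol. \emph{Mathematical Analysis}, first edition.
Addison-Wesley, 1957.

\bibitem{AB10} Z.~Artstein and I.~Bright. Periodic optimization suffices for
infinite horizon planar optimal control. \emph{SIAM J. Control Optim.},
48:4963--4986, 2010.

\bibitem{AB13} Z.~Artstein and I.~Bright. On the velocity of planar
trajectories. \emph{NoDEA Nonlinear Differential Equations Appl.},
20:177--185, 2013.

\bibitem{Aubin} J.-P. Aubin. \emph{Viability Theory}. Birkh\"auser, 1991.

\bibitem{BM} J.~Bochi and I.~D. Morris. A Poincar\'e--Bendixson theorem for
Bebutov shifts and applications to switched systems. arXiv:2601.05863, 2026.

\bibitem{CS} F.~Colonius and M.~Sieveking. Asymptotic properties of optimal
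solutions in planar discounted control problems. \emph{SIAM J. Control Optim.},
27:608--630, 1989.

\bibitem{DGR} M.~De~Lara, P.~Gajardo, and H.~Ram\'irez. Viable harvest of
monotone bioeconomic models. arXiv:0906.4842, 2009.

\bibitem{DGV} M.~De~Lara, P.~Gajardo, and D.~Vicencio. Comparison theorem for
viability kernels via conic preorders. arXiv preprint, April 2020.

\bibitem{Hirsch} M.~W. Hirsch. Systems of differential equations which are
competitive or cooperative. I: Limit sets. \emph{SIAM J. Math. Anal.},
13:167--179, 1982.

\bibitem{Morris} I.~D. Morris. Stability with respect to periodic switching
laws does not imply global stability under arbitrary switching.
arXiv:2510.08074, 2025.

\bibitem{SB16} S.~Sadraddini and C.~Belta. Safety control of monotone systems
with bounded uncertainties. arXiv:1603.07419, 2016.

\bibitem{SB17} S.~Sadraddini and C.~Belta. Formal synthesis of control
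strategies for positive monotone systems. arXiv:1702.08501, 2017.

\bibitem{SA} A.~Saoud and M.~Arcak. Characterization, verification and
computation of robust controlled invariants for monotone dynamical systems.
arXiv:2306.13822, 2023.

\bibitem{Smale} S.~Smale. On the differential equations of species in
competition. \emph{J. Math. Biol.}, 3:5--7, 1976.

\bibitem{Smith} H.~L. Smith. \emph{Monotone Dynamical Systems}. American
Mathematical Society, 1995.

\bibitem{WS} E.~J. Wafo~Wembe and A.~Saoud. On robust controlled invariants for
continuous-time monotone systems. Preprint, 2024.

\end{thebibliography}

\end{document}
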